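\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FNA}{\mathrm{FNA}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf A Short Proof of the Sharp Bounds on\\ Individual Risk for Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment that helps on average can still harm some of its recipients. For binary outcomes, this risk is measured by the fraction negatively affected (FNA), which the data generally do not identify. Wu, Ding, Geng and Liu obtained sharp bounds on the conditional FNA when the correlation between the potential outcomes lies in a given range. We give a simpler proof of their theorem under the same assumptions. In each covariate stratum, the assumptions are equivalent to six linear inequalities in one unknown, and these inequalities are the six terms of the bounds. Validity and sharpness are the two directions of this equivalence, so no auxiliary result is needed. Separately, we shorten the proofs of their estimation theorems. For asymptotic normality we add a regularity condition, and we show by example that it cannot simply be omitted.
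\end{abstract}

\noindent{\bf Keywords}: Causal Inference; Partial Identification; Treatment Harm; Two-by-Two Table

\section{Introduction}

Deciding whether to treat requires knowing how many patients a treatment harms, as well as how many it helps. An average effect reports only the difference between these numbers. Suppose, for instance, that a drug raises survival from 20\% to 50\%. It may save 30\% of patients and harm nobody, or it may save 50\% and kill 20\%. A randomized trial cannot tell these cases apart. They differ in the fraction negatively affected (FNA), the proportion of units who do well under control and badly under treatment.

Much of the literature therefore bounds the FNA. \citet{gadbury} treated randomized trials, and \citet{zhang} brought in covariates. \citet{ding} indexed the table of potential outcomes by the number of harmed units and bounded that number under nonnegative correlation. \citet{kallus} found the identified set for a change between two policies. \citet{scauda} studied worst-case harm under a lower bound on the odds ratio between the potential outcomes.

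This article concerns the main theorem of \citet[Theorem 1]{wu}, which gives sharp bounds for an arbitrary range of the Pearson correlation. The original proof, the only one we know for the general statement, collects necessary conditions from several sources and then combines them. We instead write down one condition that is both necessary and sufficient.

Neither the theorem nor the ingredients of our proof are new. Writing a bivariate binary distribution as a product plus a correlation term, and restricting that term by nonnegativity, is classical \citep{bahadur,prentice}. Taking the harmed cell as the free parameter follows \citet[Propositions 3--4]{ding}. \citet[Sections 3.1 and S1.6]{wu} themselves record that the FNA is linear in the correlation and determines the other cells.

Our contribution has two parts. First, we show that these identities alone prove the whole theorem, with an explicit population attaining every value between the bounds. Second, we replace the separate calculations behind the estimation results of \citet[Theorems 2--4]{wu} by one chain rule and one bias identity. The first part does not depend on the second.

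Section~\ref{sec:setup} fixes notation. Section~\ref{sec:bounds} states the main theorem and compares the two proofs. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} discusses scope. Counterexamples and complete proofs are in the Supplementary Material below.

\section{Setup}\label{sec:setup}

\subsection{Notation}

Each unit has covariates $X$, a treatment $A\in\{0,1\}$ and potential outcomes $Y^0,Y^1\in\{0,1\}$, where $1$ is the good outcome. We observe $O=(X,A,Y)$ with $Y=Y^A$. Write $e(x)=\P(A=1\mid X=x)$ and $\mu_a(x)=\E[Y\mid X=x,A=a]$, and put
\[
m(x)=\mu_0(x)\{1-\mu_0(x)\}\,\mu_1(x)\{1-\mu_1(x)\}.
\]
All functions of $x$ are measurable, and conditional statements hold for almost every $x$.

\begin{assumption}\label{a1}
$(Y^0,Y^1)\indep A\mid X$, and $\epsilon<e(x)<1-\epsilon$ for some $\epsilon>0$.
\end{assumption}

Assumption~\ref{a1} identifies the margins: $\P(Y^a=1\mid X=x)=\mu_a(x)$.

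\subsection{Causal Estimands}

Let $\pi_{jk}(x)=\P(Y^0=j,Y^1=k\mid X=x)$. The estimands are $\FNA(x)=\pi_{10}(x)$ and $\FNA=\E[\FNA(X)]$. We call a law of $(X,A,Y^0,Y^1)$ \emph{compatible} if it satisfies the assumptions in force and reproduces the law of $O$. Valid bounds are \emph{sharp} if compatible laws attain them.

\section{Sharp Bounds on $\FNA(x)$}\label{sec:bounds}

\subsection{Restrictions on the Correlation}

Let $\rho_l(x)$ and $\rho_u(x)$ be limits for the conditional correlation, chosen by the analyst. We suppress $x$ in the displays of this section.

\begin{assumption}\label{a2}
$\rho_l\sqrt m\le \mathrm{Cov}(Y^0,Y^1\mid X=x)\le\rho_u\sqrt m$.
\end{assumption}

\begin{assumption}\label{a3}
The limits satisfy
\[
\rho_l\sqrt m\ge-\min\{\mu_0\mu_1,\ (1-\mu_0)(1-\mu_1)\},\qquad
\rho_u\sqrt m\le\min\{\mu_0(1-\mu_1),\ \mu_1(1-\mu_0)\}.
\]
\end{assumption}

Dividing by $\sqrt m$ gives exactly Assumptions 2 and 3 of \citet{wu}. The form above also covers strata with $m=0$, where the correlation is undefined.

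\subsection{The Main Theorem}

\begin{theorem}[\citealp{wu}]\label{t1}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold.

(a) We have $L(x)\le\FNA(x)\le U(x)$, where
\begin{align*}
L&=\max\big\{\mu_0(1-\mu_1)-\rho_u\sqrt m,\ \mu_0-\mu_1,\ 0\big\},\\
U&=\min\big\{\max\{\mu_0(1-\mu_1)-\rho_l\sqrt m,\,0\},\ \mu_0,\ 1-\mu_1\big\}.
\end{align*}
The bounds are sharp. Indeed, every function $h$ with $L\le h\le U$ is the conditional FNA of a compatible law.

(b) If Assumption~\ref{a3} also holds, then
\[
L=\mu_0(1-\mu_1)-\rho_u\sqrt m,\qquad U=\mu_0(1-\mu_1)-\rho_l\sqrt m.
\]
\end{theorem}

Each term in Theorem~\ref{t1}(a) is one constraint. The terms $0$, $\mu_0-\mu_1$, $\mu_0$ and $1-\mu_1$ say that $\pi_{10}$, $\pi_{01}$, $\pi_{11}$ and $\pi_{00}$ are nonnegative. The two terms containing $\sqrt m$ are Assumption~\ref{a2}, and the inner maximum in $U$ is redundant. Part (b) is the case in which these two constraints imply the other four. Section~\ref{sec:p1} gives the proof.

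The attaining law works in all strata at once. Taking $h=(1-\lambda)L+\lambda U$ for $\lambda\in[0,1]$ therefore shows that the compatible values of the marginal FNA form exactly the interval $[\E L(X),\E U(X)]$.

\subsection{Comparison and Illustration}

After deriving the two correlation inequalities, the original proof takes three further steps. It truncates both bounds to $[0,1]$ and removes the truncation at $1$ by proving $a^2b+ab^2-3ab+1\ge0$ on the unit square. It then imports the Fr\'echet--Hoeffding bounds (Lemma 1 there). For part (b), it obtains four more inequalities from the proof of the attainable correlation range (Proposition 2 there), a second use of the Fr\'echet--Hoeffding inequality. Sharpness is argued through the equality cases of the individual bounds.

Our proof needs none of these three steps. Both auxiliary results can instead be read from the table \eqref{table} in the proof: without Assumption~\ref{a2}, nonnegativity of the cells is their Lemma 1 when solved for the FNA, and their Proposition 2 when solved for the correlation.

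\begin{example}
For the drug in the Introduction, $\mu_0=0.2$, $\mu_1=0.5$ and $\sqrt m=0.2$. If the FNA is $h$, the cells are $h$, $h+0.3$, $0.2-h$ and $0.5-h$, and the covariance is $0.1-h$. A correlation in $[0.1,0.3]$ means $h\in[0.04,0.08]$, and no cell constraint binds. A correlation in $[0.1,0.8]$ means $h\in[-0.06,0.08]$, which the first cell cuts to $[0,0.08]$.
\end{example}

\section{Sensitivity Analysis for the Marginal FNA}\label{sec:est}

\subsection{Estimation}

Write $\mu=(\mu_0(X),\mu_1(X))$. For $u\in[0,1]^2$ and a fixed scalar $\rho$, define
\[
H(u)=\sqrt{u_0(1-u_0)u_1(1-u_1)},\qquad G_\rho(u)=u_0(1-u_1)-\rho H(u),\qquad g=G_\rho(\mu).
\]
\citet{wu} base their sensitivity analysis on $\beta_\rho=\E[\max\{g,0\}]$. Put $e_1=e(X)$, $e_0=1-e(X)$ and, for a differentiable function $F$,
\[
\psi_F=F(\mu)+\sum_{a=0}^1\partial_aF(\mu)\,R_a,\qquad R_a=\frac{\I(A=a)(Y-\mu_a)}{e_a}.
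\]
Their functions $\phi_\beta$ and $\phi_\gamma$ are $\psi_{G_0}$ and $\psi_H$. The latter is defined only if $0<\mu_a<1$ for $a=0,1$, which we understand whenever it appears.

\begin{theorem}[\citealp{wu}, Theorem 2]\label{t2}
Under Assumption~\ref{a1}, for $F\in\{G_0,H\}$, the efficient influence function of $\E[F(\mu)]$ is $\psi_F-\E[F(\mu)]$, with $e$ known or unknown.
\end{theorem}

Let $\varphi=\I(g\ge0)\,\psi_{G_\rho}$, so that $\E[\varphi]=\beta_\rho$. Split $n$ independent copies of $O$ into a fixed number of nearly equal folds. On each fold, a hat means that $(e,\mu_0,\mu_1)$ is replaced by an estimate computed from the other folds. The estimator of \citet{wu} and its variance estimate are
\[
\hat\beta_\rho=\frac1n\sum_{i=1}^n\hat\varphi(O_i),\qquad
\hat\sigma_\rho^2=\frac1n\sum_{i=1}^n\{\hat\varphi(O_i)-\hat\beta_\rho\}^2.
\]

\subsection{Asymptotic Properties}

Conditions on the estimates apply to every fold. Conditions~\ref{c1}--\ref{c3} are those of \citet{wu}.

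\begin{condition}\label{c1}
For $a=0,1$, both $\|\hat e-e\|_2\|\hat\mu_a-\mu_a\|_2$ and $\|\hat\mu_a-\mu_a\|_2^2$ are $o_\P(n^{-1/2})$.
\end{condition}

\begin{condition}\label{c2}
The law of $g$ is absolutely continuous, and for some $C_0$ and $\alpha\ge0$ we have $\P(|g|\le t)\le C_0t^\alpha$ whenever $t>0$.
\end{condition}

\begin{condition}\label{c3}
$\|\hat g-g\|_\infty^{1+\alpha}=o_\P(n^{-1/2})$.
\end{condition}

\begin{condition}\label{c4}
$\|\hat e-e\|_2=o_\P(1)$, and $\hat e,\hat\mu_0,\hat\mu_1$ take values in $[\delta,1-\delta]$ for a fixed $\delta>0$.
\end{condition}

\begin{theorem}\label{t3}
Suppose that Assumption~\ref{a1} and Conditions~\ref{c1} and~\ref{c4} hold, together with Conditions~\ref{c2} and~\ref{c3} if $\rho>0$. Then
\[
\sqrt n(\hat\beta_\rho-\beta_\rho)\xrightarrow{d}N(0,\V[\varphi]),\qquad
\hat\sigma_\rho^2\xrightarrow{\P}\V[\varphi].
\]
For $\rho\le0$, the variance $\V[\varphi]$ is the efficiency bound.
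\end{theorem}

Theorem~\ref{t3} has the conclusions of Theorems 3 and 4 of \citet{wu}, but those statements do not list Condition~\ref{c4}. Their proofs do use consistency of $\hat e$ and Lipschitz dependence on the nuisance functions, and Section~\ref{sec:ex} shows that some such hypothesis is needed. Our proof uses cross-fitting as in \citet{chern} and the margin argument found in \citet{bonvini}, \citet{kallus} and \citet{levis}, as the original does. The saving comes from conditioning on $X$ before expanding. This leaves a Taylor remainder in two real variables, in place of a second-order Gateaux expansion in three functions.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{t1} works because a two-by-two table with known margins has one free entry. It applies equally to any other restriction that confines this entry to an interval. With more outcome levels there are several free entries, and the bounds become the values of linear programs. On the estimation side, Condition~\ref{c4} keeps the outcome regressions away from $0$ and $1$, and we do not claim that it is the weakest sufficient condition.

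\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Additional Results}\label{sec:ex}

We show that Theorem~\ref{t3} fails without Condition~\ref{c4}. Let $X$ be uniform on $[0,1]$, $e=\mu_0=\mu_1=1/2$ and $\rho=-1$. Then $\varphi=(1+R_0-R_1)/2$ and $\V[\varphi]=1/4$. Put $B_n=[0,n^{-2/3}]$. In each case below the estimates equal the truth except as stated, so Condition~\ref{c1} holds.

(a) Let $\hat e\equiv1/4$. Then $\hat\beta_\rho$ averages independent copies of a variable with mean $\beta_\rho$ and variance $(2/9+2)/4=5/9$. The limiting variance is therefore not $\V[\varphi]$.

(b) Let $\hat\mu_1=n^{-4}$ on $B_n$. Units with $X\in B_n$ and $A=Y=1$ have $\hat\varphi\sim n^2/2$, and $\hat\varphi$ is uniformly bounded on all other units. At least one such unit occurs with probability tending to one. Hence $\hat\beta_\rho\to\infty$ in probability.

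\section{Proofs}

\subsection{Proof of Theorem~\ref{t1}}\label{sec:p1}

\begin{proof}
Fix $x$ and put $b=\mu_0(1-\mu_1)$. A real two-by-two table with total $1$ and margins $\pi_{10}+\pi_{11}=\mu_0$ and $\pi_{01}+\pi_{11}=\mu_1$ is determined by $h=\pi_{10}$, or equally by its covariance $c=\pi_{11}-\mu_0\mu_1=b-h$:
\begin{equation}\label{table}
\begin{array}{lclcl}
\pi_{10}&=&h&=&\mu_0(1-\mu_1)-c,\\
\pi_{01}&=&h-(\mu_0-\mu_1)&=&\mu_1(1-\mu_0)-c,\\
\pi_{11}&=&\mu_0-h&=&\mu_0\mu_1+c,\\
\pi_{00}&=&1-\mu_1-h&=&(1-\mu_0)(1-\mu_1)+c.
\end{array}
\end{equation}
This table is a distribution obeying Assumption~\ref{a2} if and only if its cells are nonnegative and $\rho_l\sqrt m\le b-h\le\rho_u\sqrt m$, that is, if and only if
\begin{equation}\label{six}
\max\{b-\rho_u\sqrt m,\ \mu_0-\mu_1,\ 0\}\ \le\ h\ \le\ \min\{b-\rho_l\sqrt m,\ \mu_0,\ 1-\mu_1\}.
\end{equation}

(a) By Assumptions~\ref{a1} and~\ref{a2}, the true table is such a distribution, so $h=\FNA(x)$ satisfies \eqref{six}. In particular $b-\rho_l\sqrt m\ge0$, and \eqref{six} reads $L\le h\le U$. Conversely, given a function $h$ with $L\le h\le U$, draw $(X,A)$ from its observed law. Then draw $(Y^0,Y^1)$ from \eqref{table} at $X$, independently of $A$ given $X$. Both assumptions hold and $\P(Y=1\mid X,A=a)=\mu_a(X)$. This law is therefore compatible, and its conditional FNA is $h$.

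(b) By the last column of \eqref{table}, Assumption~\ref{a3} makes all cells nonnegative whenever $\rho_l\sqrt m\le c\le\rho_u\sqrt m$. The cell constraints can thus be dropped, and the nonempty interval $[L,U]$ equals $[b-\rho_u\sqrt m,\ b-\rho_l\sqrt m]$.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}

\begin{proof}
As in \citet{hahn}, split a bounded mean-zero function $S(X,A,Y)$ into
\[
S_X=\E[S\mid X],\qquad S_A=\E[S\mid X,A]-S_X,\qquad S_Y=S-\E[S\mid X,A].
\]
For small $|t|$, the path $d\P_t=(1+tS_X)(1+tS_A)(1+tS_Y)\,d\P$ has score $S$. Its three factors tilt the laws of $X$, of $A$ given $X$, and of $Y$ given $(X,A)$. It moves $\mu_a$ to $\mu_a+td_a$, where, with $v_a=\mu_a(1-\mu_a)$,
\[
d_a=\mathrm{Cov}(Y,S\mid X,A=a)=\E[R_aS\mid X]=v_a\{S(X,a,1)-S(X,a,0)\}.
\]
For small $|t|$ we have $|td_a|\le v_a/2$, so the perturbed variances are at least $v_a/4$ and $|\partial_aH(\mu+td)|\le v_a^{-1/2}$. Also $|\partial_aG_0|\le1$. For either $F$, it follows that $F(\mu+td)$ has a bounded derivative in $t$, and that $\psi_F\in L_2$ because $\E[R_a^2\mid X]=v_a/e_a$. Dominated convergence and the chain rule give
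\[
\frac{d}{dt}\,\E\big[(1+tS_X)F(\mu+td)\big]\Big|_{t=0}
=\E[F(\mu)S_X]+\sum_a\E[\partial_aF(\mu)\,d_a]=\E[\psi_FS].
\]
If $e$ is unknown, the closure of these scores is the space of all mean-zero functions in $L_2$. If $e$ is known, it is the subspace with $S_A=0$. Since $\E[\psi_F\mid X,A]=F(\mu)$ depends on $X$ alone, $\psi_F-\E[F(\mu)]$ lies in both tangent spaces. It is therefore the efficient influence function in both models.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

\begin{proof}
We may take $\delta\le\epsilon$. The distance from $\mu_a$ to $[\delta,1-\delta]$ is at most $|\hat\mu_a-\mu_a|$, so it is zero almost surely by Condition~\ref{c1}. The function $G=G_\rho$ is smooth on $[\delta,1-\delta]^2$. Hence $\psi_G$ is bounded and Lipschitz in $(e,\mu_0,\mu_1)\in[\delta,1-\delta]^3$. Below, $C$ denotes a constant that does not depend on $n$.

Fix a fold and condition on the data outside it. Put $\Delta_a=\mu_a-\hat\mu_a$, $I=\I(g\ge0)$ and $\hat I=\I(\hat g\ge0)$. Since $\E[\hat R_a\mid X]=(e_a/\hat e_a)\Delta_a$ and $\E[\varphi\mid X]=Ig$,
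\begin{equation}\label{bias}
\begin{split}
\E[\hat\varphi-\varphi\mid X]
={}&\hat I\Big\{G(\hat\mu)+\sum_a\partial_aG(\hat\mu)\Delta_a-G(\mu)\Big\}\\
&+\hat I\sum_a\partial_aG(\hat\mu)\,\frac{e_a-\hat e_a}{\hat e_a}\,\Delta_a+(\hat I-I)g.
\end{split}
\end{equation}
In absolute value, the first term is at most $C(\Delta_0^2+\Delta_1^2)$ by Taylor's theorem, and the second is at most $C|\hat e-e|(|\Delta_0|+|\Delta_1|)$. Both have mean $o_\P(n^{-1/2})$ by Condition~\ref{c1} and the Cauchy--Schwarz inequality.

If $\rho\le0$, then $\hat I=I=1$. If $\rho>0$, then $\hat I\ne I$ forces $|g|\le D:=\|\hat g-g\|_\infty$. Conditions~\ref{c2} and~\ref{c3} then give
\[
\E|(\hat I-I)g|\le C_0D^{1+\alpha}=o_\P(n^{-1/2}),\qquad
\|\hat I-I\|_2^2\le\P(|g|\le D)=o_\P(1),
\]
the latter because $D=o_\P(1)$ and $g$ has no atom at zero. In either case, \eqref{bias} yields $\E[\hat\varphi-\varphi]=o_\P(n^{-1/2})$. Moreover,
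\[
\|\hat\varphi-\varphi\|_2\le C\big(\|\hat e-e\|_2+\|\Delta_0\|_2+\|\Delta_1\|_2+\|\hat I-I\|_2\big)=o_\P(1).
\]
The sum of $n^{-1/2}(\hat\varphi-\varphi)(O_i)$ over the fold thus has conditional mean and variance $o_\P(1)$, so it is $o_\P(1)$ by Chebyshev's inequality. Adding the folds gives
\[
\sqrt n(\hat\beta_\rho-\beta_\rho)=n^{-1/2}\sum_{i=1}^n\{\varphi(O_i)-\beta_\rho\}+o_\P(1),
\]
and the central limit theorem applies.

By boundedness and Markov's inequality on each fold,
\[
\frac1n\sum_{i=1}^n|\hat\varphi(O_i)^2-\varphi(O_i)^2|\le\frac Cn\sum_{i=1}^n|\hat\varphi(O_i)-\varphi(O_i)|=o_\P(1).
\]
The law of large numbers now gives $\hat\sigma_\rho^2\xrightarrow{\P}\V[\varphi]$. Finally, for $\rho\le0$ we have $\beta_\rho=\E[G_0(\mu)]-\rho\,\E[H(\mu)]$ and $\varphi=\psi_{G_0}-\rho\,\psi_H$, so $\V[\varphi]$ is the efficiency bound by Theorem~\ref{t2}.
\end{proof}

\end{document}
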